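\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[margin=2.7cm]{geometry}
\usepackage[title]{appendix}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\ab}{abs}
\DeclareMathOperator{\spr}{spr}
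\DeclareMathOperator{\Tr}{Tr}

\begin{document}

\title{The exact discount threshold for systems of variational inequalities with interconnected obstacles and non-monotone generators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the discount rates $r$ for which an infinite horizon system of variational inequalities with interconnected obstacles is well posed in the viscosity sense. The generators are Lipschitz and need not be monotone, the switching costs need not be smooth, and the diffusion may degenerate. For data and solutions with growth of order $p$, there is a unique solution for all generators with given one-sided Lipschitz bounds if and only if $r>\mu+\Lambda(p)$. Here $\mu$ is an explicit constant of the coupling and $\Lambda(p)$ is a moment exponent of the diffusion. In the class of all functions of polynomial growth, the criterion is $r>\mu$ together with subexponential growth of all moments. This answers a question of El Asri, Fakhouri and Ourkiya, and identifies the hypotheses missing from their theorem on the monotone case. For generators that do not depend on the gradient, we take the signs of the coupling into account and replace $\mu$ by the logarithm of a joint spectral radius, which is again optimal.
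\end{abstract}

\section{Introduction}

We consider the following system in the unknown $v=(v^1,\dots,v^m)$: for $i\in\I:=\{1,\dots,m\}$ and $x\in\R^k$,
\begin{equation}\label{PDE}
\min\Big\{v^i(x)-M^i(x,v(x)),\ rv^i(x)-\cL v^i(x)-f_i\big(x,v(x),\sigma^\top(x)Dv^i(x)\big)\Big\}=0 .
\end{equation}
The real number $r$ is the discount rate. The obstacles are
\[
M^i(x,y):=\max_{j:\,(i,j)\in\Gamma}\big(y^j-g_{ij}(x)\big),\qquad \max\emptyset:=-\infty,
\]
where $\Gamma\subset\{(i,j)\in\I^2:i\ne j\}$ is the set of permitted switches; usually all switches are permitted. The operator $\cL=b\cdot D+\frac12\Tr(\sigma\sigma^\top D^2)$ generates the diffusion
\begin{equation}\label{SDE}
dX^x_t=b(X^x_t)\,dt+\sigma(X^x_t)\,dB_t,\qquad X^x_0=x .
\end{equation}
The probabilistic counterpart of \eqref{PDE} is a system of reflected backward stochastic differential equations (RBSDEs): for $i\in\I$ and $0\le t\le T<\infty$,
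\begin{equation}\label{RBSDE}
\begin{cases}
\displaystyle Y^i_t=Y^i_T+\int_t^T\big(f_i(X^x_s,Y_s,Z^i_s)-rY^i_s\big)ds+K^i_T-K^i_t-\int_t^TZ^i_s\,dB_s,\\[2mm]
\displaystyle Y^i_t\ge M^i(X^x_t,Y_t),\qquad \int_0^\infty 1_{\{Y^i_s>M^i(X^x_s,Y_s)\}}\,dK^i_s=0 .
\end{cases}
\end{equation}
A growth bound on $Y$ takes the place of a terminal condition.

When $f_i$ depends on $x$ alone, \eqref{PDE} is the dynamic programming system of an optimal switching problem. A plant in mode $i$ earns at rate $f_i(X_t)$, a move to mode $j$ costs $g_{ij}(X_t)$, and $v^i$ is the best discounted profit starting from mode $i$. Dependence of $f_i$ on the gradient can model uncertainty about the drift, and dependence on $v$ lets the values of the modes act on one another. We call $f$ \emph{monotone} if $f_i$ is non-decreasing in $y^j$ for all $j\ne i$.

In finite horizon, Hamad\`ene and Morlais \cite{HM} proved existence and uniqueness for monotone generators. Hamad\`ene, Mnif and Neffati \cite{HMN} removed monotonicity, using a contraction argument of Chassagneux, Elie and Kharroubi \cite{CEK}; see \cite{HMN2} for a recent extension to jumps. There the size of the Lipschitz constants is irrelevant, because an exponential weight in time absorbs it. This device is not available in infinite horizon.

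In infinite horizon, El Asri \cite{E} treated $f_i=f_i(x)$ with costs bounded above and away from zero, and Aazizi and Fakhouri \cite{AF} studied obliquely reflected equations up to an unbounded random time. The work closest to ours is that of El Asri, Fakhouri and Ourkiya \cite{EFO}. Their Theorem 5.1 asserts that \eqref{PDE} has a unique solution in the class $\Pi^g$ of continuous functions of polynomial growth. It assumes that $f$ is Lipschitz and monotone, and that the costs are non-negative, have no free loop, are of class $C^2$ and satisfy $\cL g_{ij}\le0$. In \cite[Section 6]{EFO} they pose the removal of monotonicity as an open problem.

A further hypothesis is needed even in the monotone case. Take $g_{ij}=1$. If $f_i=\frac rm\sum_jy^j$, then every constant vector $(c,\dots,c)$ solves \eqref{PDE}. If $\cL=\frac12x^2\partial_{xx}$, $f=0$ and $r>1$, then
\begin{equation}\label{counter}
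v^i=0\qquad\text{and}\qquad v^i(x)=|x|^s,\quad\text{where } s>2,\ s(s-1)=2r,
\end{equation}
are two classical solutions. Both sets of data satisfy the hypotheses of \cite[Theorem 5.1]{EFO}, so its uniqueness assertion does not hold as stated. By \eqref{counter}, taking $r$ large does not repair it. The problem is therefore to find out when \eqref{PDE} is well posed.

Our main results solve this problem for every diffusion \eqref{SDE}, every $\Gamma$, and every family of continuous non-negative costs without free loops. Fix Lipschitz bounds for the generators, the bound for $f_i$ in $y^i$ being one-sided. They determine a number $\mu$. If all switches are permitted and $a_{ij}$ bounds the dependence of $f_i$ on $y^j$, then $\mu=\max_i\sum_ja_{ij}$. Let $\Lambda(p)$ be the exponential growth rate of the $p$-th moment of $X$, under the changes of drift allowed by the Lipschitz bound in $z$.
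\begin{itemize}
\item For data and solutions with growth of order $p$, the system is uniquely solvable for all generators obeying the bounds if and only if $r>\mu+\Lambda(p)$. In that case \eqref{RBSDE} is uniquely solvable too, and $Y_t=v(X_t^x)$. At the threshold and below it, existence fails for some monotone generator (Theorem \ref{main1}).
\item In $\Pi^g$, the system is uniquely solvable for all these generators if and only if $r>\mu$ and all moments of $X$ grow subexponentially in time. The criterion is the same if only monotone generators are considered (Theorem \ref{main2}). So whenever the conclusion of \cite{EFO} holds for the monotone generators of such a class, it holds for the whole class.
\item If $f$ does not depend on $z$, then $\mu$ can be replaced by a constant $\nu$ which sees the signs of the coupling. It is the growth rate of the linearized flow when it is interrupted by the substitutions $y^i\leftarrow y^j$. For every coupling matrix, $\nu$ is the best constant valid for all diffusions and costs (Theorem \ref{main3}).
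\end{itemize}

Several of our tools come from earlier work. Freezing $y$ in the generator is the idea of \cite{CEK,HMN}. The loop argument in the comparison principle is due to Ishii and Koike \cite{IK}. Penalization and the use of the optimal switching strategy are as in \cite{HT,HM}. Conditions in the maximum norm for elliptic systems that are not order preserving appear in \cite{I}. That principal eigenvalues govern comparison and solvability is classical for uniformly elliptic problems without obstacles \cite{BNV,QS}; see also \cite{BLL}. The norm used in Section \ref{sec:signs} is that of Rota and Strang \cite{RS}, and growth rates of linear flows with resets are studied in \cite{CDHMS}. To our knowledge the thresholds, their necessity, and the role of resets in \eqref{PDE} are new.

Section \ref{sec:ass} contains the assumptions. Section \ref{sec:rbsde} relates \eqref{PDE} to \eqref{RBSDE} and constructs a Lyapunov function. Section \ref{sec:uniq} treats uniqueness. Section \ref{sec:exist} proves existence and the two criteria, and Section \ref{sec:signs} deals with signed couplings. The appendices contain auxiliary results on viscosity solutions and on the constant $\mu$.

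\section{Assumptions and problem formulation}\label{sec:ass}

Let $B$ be a $d$-dimensional Brownian motion with augmented filtration $(\cF_t)$. For $p\ge0$ put $W_p(x):=(1+|x|^2)^{p/2}$. Let $\Pi_p$ be the space of continuous functions on $\R^k$, scalar or vector valued, with
\[
\|v\|_p:=\max_i\sup_x\frac{|v^i(x)|}{W_p(x)}<\infty,\qquad\text{and let}\quad\Pi^g:=\bigcup_{p\ge0}\Pi_p .
\]
Inequalities between vectors and the operations $\wedge,\vee$ are componentwise. We write $\ab(y):=(|y^1|,\dots,|y^m|)$, $\one:=(1,\dots,1)$ and $M^iv:=M^i(\cdot,v(\cdot))$. The spectral radius is denoted by $\spr$.

\medskip\noindent\textbf{[H1]} The functions $b:\R^k\to\R^k$ and $\sigma:\R^k\to\R^{k\times d}$ are Lipschitz.

\medskip\noindent\textbf{[H2]} Each $f_i:\R^k\times\R^m\times\R^d\to\R$ is Lipschitz in $(y,z)$ uniformly in $x$, and $f^0:=f(\cdot,0,0)\in\Pi^g$. For each $R$ there is a modulus of continuity $\omega_R$ such that
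\[
|f_i(x,y,z)-f_i(x',y,z)|\le\omega_R\big(|x-x'|(1+|z|)\big)\qquad\text{if }|x|,|x'|,|y|\le R .
\]

\noindent\textbf{[H3]} The costs $g_{ij}$, $(i,j)\in\Gamma$, are continuous and non-negative. At every $x$, their sum along any directed cycle of $\Gamma$ is positive.

\medskip
These three assumptions are in force throughout. To measure the size of $f$, fix $\kappa\ge0$ and non-empty compact sets $\cA_i\subset\{a\in\R^m:a_j\ge0\text{ for }j\ne i\}$, and put $N_i(\xi):=\max_{a\in\cA_i}a\cdot\xi$.

\medskip\noindent\textbf{[H4]} Whenever $y^i\ge y'^i$,
\[
f_i(x,y,z)-f_i(x,y',z')\le N_i\big(\ab(y-y')\big)+\kappa|z-z'| .
\]

A generator satisfying [H2] and [H4] is called \emph{admissible}. Every generator satisfying [H2] is admissible for some $(N,\kappa)$. A Euclidean Lipschitz constant $C$, as in \cite{EFO}, is covered by $\kappa=C$ and $\cA_i=\{a\ge0:|a|\le C\}$. If $\cA_i$ consists of the $i$-th row of a matrix $(a_{ij})$, then [H4] says that $\partial_{y^i}f_i\le a_{ii}$, that $|\partial_{y^j}f_i|\le a_{ij}$ for $j\ne i$, and that $|D_zf_i|\le\kappa$.

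The \emph{coupling constant} is
\begin{equation}\label{mu}
\mu:=\inf_{w\in\cC}\max_{i\in\I}\frac{N_i(w)}{w_i},\qquad
\cC:=\{w\in(0,\infty)^m:\ w_i\ge w_j\text{ for all }(i,j)\in\Gamma\}.
\end{equation}
If $\Gamma$ is strongly connected, then $\mu=\max_iN_i(\one)$. In the two cases above this equals $\sqrt m\,C$ and $\max_i\sum_ja_{ij}$ respectively. If $\Gamma=\emptyset$, then in the matrix case \eqref{mu} is the Collatz--Wielandt formula for the Perron root.

The letter $\theta$ always denotes a progressively measurable $\R^d$-valued process with $|\theta|\le\kappa$. Let $\PP^\theta$ be the Girsanov measure under which $B-\int\theta\,dt$ is a Brownian motion. We use it on bounded time intervals only. For all $q$ and $T$, the variable $\sup_{t\le T}W_q(X^x_t)$ is $\PP^\theta$-integrable. By [H1] there are constants $c_q\ge0$, non-decreasing in $q$, with
\begin{equation}\label{cq}
|\cL W_q|+\kappa|\sigma^\top DW_q|\le c_qW_q,\qquad\text{whence}\qquad
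e^{-c_qt}\le\frac{\E^\theta W_q(X^x_t)}{W_q(x)}\le e^{c_qt}.
\end{equation}
The \emph{moment exponent} is
\begin{equation}\label{Lambda}
\Lambda(p):=\inf\Big\{\rho\in\R:\ \sup_{t,x,\theta}\frac{e^{-\rho t}\,\E^\theta W_p(X^x_t)}{W_p(x)}<\infty\Big\}\in[0,c_p].
\end{equation}
We say that $X$ is \emph{tempered} if for all $p\ge0$ and $\eps>0$ there are $q$ and $C$ such that $\E W_p(X^x_t)\le Ce^{\eps t}W_q(x)$ for all $t,x$. This property does not involve $\kappa$.

Let $J^{2,\pm}$ be the second order semijets of \cite{CIL}, and put $L(x,\xi,Q):=b(x)\cdot\xi+\frac12\Tr(\sigma\sigma^\top(x)Q)$.

\begin{definition}
A locally bounded, upper (resp.\ lower) semicontinuous $v:\R^k\to\R^m$ is a \emph{subsolution} (resp.\ \emph{supersolution}) of \eqref{PDE} if, for all $i$, $x$ and $(\xi,Q)\in J^{2,+}v^i(x)$ (resp.\ $J^{2,-}v^i(x)$),
\[
\min\big\{v^i(x)-M^iv(x),\ rv^i(x)-L(x,\xi,Q)-f_i(x,v(x),\sigma^\top(x)\xi)\big\}\le0\quad(\text{resp.}\ \ge0).
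\]
A \emph{solution} is a continuous function with both properties.
\end{definition}

A supersolution satisfies $v^i\ge M^iv$ everywhere. Indeed, minimizing $v^i+n|\cdot-x|^2$ near $x$ gives points $x_n\to x$ with non-empty subjet and $v^i(x_n)\to v^i(x)$, and $M^iv$ is lower semicontinuous.

\section{RBSDEs and their link with the PDE}\label{sec:rbsde}

In a solution of \eqref{RBSDE}, $Y$ and $K$ are continuous and adapted, each $K^i$ is non-decreasing with $K^i_0=0$, and $Z$ is progressively measurable with locally square integrable paths. We use two known facts about scalar equations in finite horizon.

\begin{itemize}
\item[(F1)] (\cite[Section 8]{EKPPQ}, with the Markov property of \cite[Section 4]{EPQ}.) Let $F(x,z)$ satisfy [H2], and let $h\le h_T$ belong to $\Pi^g$. The problem
\[
\min\{V-h,\,-\partial_tV-\cL V-F(x,\sigma^\top DV)\}=0,\qquad V(T,\cdot)=h_T,
\]
has a unique continuous viscosity solution of polynomial growth. The process $V(t,X^x_t)$ is the first component of the solution of the reflected BSDE with generator $F(X^x_t,z)$, obstacle $h(X^x_t)$ and terminal value $h_T(X^x_T)$.
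\item[(F2)] (\cite[Sections 3 and 4]{EPQ}.) The function $V_p(t,x):=\sup_\theta\E^\theta W_p(X^x_t)$ is continuous. The process $V_p(T-t,X^x_t)$, $t\le T$, is the first component of the solution of the BSDE with generator $\kappa|z|$ and terminal value $W_p(X^x_T)$. In particular it is a supermartingale under every $\PP^\theta$.
\end{itemize}

\begin{proposition}\label{FK}
Let $r$ be arbitrary and let $v\in\Pi^g$ solve \eqref{PDE}. For every $x$ there is a solution of \eqref{RBSDE} with $Y_t=v(X^x_t)$.
\end{proposition}

\begin{proof}
Fix $i$ and $T$. Put $F(x,z):=f_i(x,v(x),z)-rv^i(x)$, $h:=M^iv\vee(v^i-1)$ and $h_T:=v^i$. These data satisfy the hypotheses of (F1), and $\{v^i=h\}=\{v^i=M^iv\}$. The function $V(t,x):=v^i(x)$ solves the problem in (F1). We obtain $(Z^i,K^i)$ on $[0,T]$. These processes are consistent as $T$ varies, by uniqueness of the semimartingale decomposition of $v^i(X^x)$.
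\end{proof}

A \emph{Lyapunov function of rate $\rho$} is a function $\psi\in\Pi^g$, $\psi\ge1$, such that $e^{-\rho t}\psi(X^x_t)$ is a $\PP^\theta$-supermartingale for all $x$ and $\theta$.

\begin{lemma}\label{lyap}
\begin{itemize}
\item[(i)] A Lyapunov function of rate $\rho$ is a viscosity supersolution of $\rho\psi-\cL\psi-\kappa|\sigma^\top D\psi|=0$.
\item[(ii)] If $\rho>\Lambda(p)$, there is a Lyapunov function $\psi\in\Pi_p$ of rate $\rho$ with $\psi\ge W_p$.
\item[(iii)] Suppose that there is $\rho_0\in\R$ with the following property: for each $p$ there are $q,C$ such that $\E W_p(X^x_t)\le Ce^{\rho_0t}W_q(x)$ for all $t,x$. Then $X$ is tempered, and for all $p\ge0$ and $\rho>0$ there is a Lyapunov function $\psi\ge W_p$ of rate $\rho$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) As $\psi>0$, it suffices to test with $\varphi\in C^2_c$ such that $\varphi\le\psi$ and $\varphi(x)=\psi(x)$. For constant $\theta$ we have $\E^\theta\varphi(X^x_t)\le e^{\rho t}\varphi(x)$. Differentiation at $t=0$ gives $\cL\varphi+\theta\cdot\sigma^\top D\varphi\le\rho\varphi$ at $x$. Now maximize over $\theta$.

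(ii) Suppose, more generally, that
\begin{equation}\label{Vbound}
V_p(t,x)\le Ce^{\rho't}W_q(x)\qquad\text{for some }q,\ C\text{ and }\rho'<\rho .
\end{equation}
Then $\rho>0$, since $V_p\ge1$. Put
\[
\psi(x):=(\rho+c_p)\int_0^\infty e^{-\rho t}V_p(t,x)\,dt .
\]
We have $\psi\in\Pi_q$ by dominated convergence, and $\psi\ge W_p$ by \eqref{cq}. By (F2),
\[
\E^\theta[\psi(X^x_{s+h})\mid\cF_s]\le(\rho+c_p)\int_0^\infty e^{-\rho t}V_p(t+h,X^x_s)\,dt\le e^{\rho h}\psi(X^x_s).
\]
If $\rho>\Lambda(p)$, then \eqref{Vbound} holds with $q=p$.

(iii) Let $n\ge2$. The density of $\PP^\theta$ on $\cF_t$ has norm at most $e^{\kappa^2t/(2n-2)}$ in $L^{n/(n-1)}$. H\"older's inequality and the hypothesis for the exponent $np$ give, for some $q$ and $C$,
\[
V_p(t,x)\le C\exp\Big(\frac{\kappa^2t}{2n-2}+\frac{\rho_0t}n\Big)W_{q/n}(x).
\]
Since $n$ is arbitrary, $X$ is tempered and \eqref{Vbound} holds for every $\rho>0$.
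\end{proof}

\section{Uniqueness of the viscosity solution}\label{sec:uniq}

We begin with systems whose generators do not depend on $y$:
\begin{equation}\label{frozen}
\min\big\{v^i-M^iv,\ \lambda v^i-\cL v^i-F_i(x,\sigma^\top Dv^i)\big\}=0,\qquad i\in\I .
\end{equation}
Here $F$ satisfies [H2] and each $F_i$ is $\kappa$-Lipschitz in $z$. The doubling of variables is carried out once, in Lemma \ref{doubling}, whose notation we use in the next two proofs.

\begin{lemma}\label{sum}
Let $v$ be a supersolution of \eqref{frozen}, $\psi$ a Lyapunov function of rate $\rho$, $w\in\cC$ and $\delta\ge0$. Then $v+\delta\psi w$ is a supersolution of \eqref{frozen} with $F_i$ replaced by $F_i+\delta(\lambda-\rho)w_i\psi$.
\end{lemma}

\begin{proof}
The obstacle inequalities are preserved because $w_i\ge w_j$ for $(i,j)\in\Gamma$. Put $\chi:=\delta w_i\psi$, and let $v^i+\chi-\varphi$ have a local minimum at $\bar x$, with $\varphi\in C^2$. Apply Lemma \ref{doubling} to $-\chi$, $v^i$ and the test function $-\varphi$. Lemma \ref{lyap}(i) and the supersolution property give
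\[
\rho\chi(x_n)+L_n\ge\kappa|z_n|,\qquad \lambda v^i(x'_n)-L'_n\ge F_i(x'_n,z'_n).
\]
The sum of the right-hand sides is at least $F_i(x'_n,z'_n-z_n)$. Adding and passing to the limit, we get $\rho\chi+\lambda v^i-\cL\varphi\ge F_i(\cdot,\sigma^\top D\varphi)$ at $\bar x$. This is the required inequality.
\end{proof}

\begin{proposition}\label{comp}
Let $\lambda>c_{q+1}$. Let $u$ be a subsolution and $v$ a supersolution of \eqref{frozen}, with $|u|+|v|\le CW_q$. Then $u\le v$.
\end{proposition}

\begin{proof}
Otherwise, for some $\eps>0$, the function $(i,x)\mapsto u^i(x)-v^i(x)-\eps W_{q+1}(x)$ attains a positive maximum. Let $\bar x$ be a maximum point, and let $J$ be the set of maximizing indices at $\bar x$.

Suppose that $i\in J$ and $u^i(\bar x)\le M^iu(\bar x)$. For some $(i,j)\in\Gamma$ we then have $u^i\le u^j-g_{ij}$ at $\bar x$, while $v^i\ge v^j-g_{ij}$. Hence $j\in J$ and both inequalities are equalities. If this happened for every $i\in J$, iteration would give a cycle of cost zero, contrary to [H3]. So there is $i\in J$ with $u^i(\bar x)>M^iu(\bar x)$.

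Apply Lemma \ref{doubling} to $u^i$, $v^i$ and $\varphi=\eps W_{q+1}$. As $M^iu$ is upper semicontinuous, $u^i(x_n)>M^iu(x_n)$ for large $n$. Therefore, with $R:=|\bar x|+1$,
\begin{align*}
\lambda\big(u^i(x_n)-v^i(x'_n)\big)&\le L_n-L'_n+F_i(x_n,z_n)-F_i(x'_n,z'_n)\\
&\le L_n-L'_n+\kappa|z_n-z'_n|+\omega_R\big(|x_n-x'_n|(1+|z'_n|)\big).
\end{align*}
In the limit, \eqref{cq} gives $\lambda(u^i-v^i)(\bar x)\le\eps c_{q+1}W_{q+1}(\bar x)$. This contradicts $(u^i-v^i)(\bar x)>\eps W_{q+1}(\bar x)$.
\end{proof}

Now let $f$ be admissible, with $f^0\in\Pi_q$. Put
\[
\hat f_i(x,y,z):=f_i(x,y,z)+(\lambda-r)y^i,\qquad \hat N_i(\xi):=N_i(\xi)+(\lambda-r)\xi^i .
\]
Take $\lambda>c_{q+1}$ so large that $\hat f_i$ is non-decreasing in $y^i$ and $\hat N_i$ is non-decreasing in every variable. Then, for all $y,y'$,
\begin{equation}\label{hat}
|\hat f_i(x,y,z)-\hat f_i(x,y',z')|\le\hat N_i\big(\ab(y-y')\big)+\kappa|z-z'| .
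\end{equation}
By symmetry it is enough to bound the difference from above. If $y^i\ge y'^i$, the bound is [H4]. If $y^i<y'^i$, replace $y^i$ by $y'^i$. This does not decrease the difference and does not increase the right-hand side.

For $u\in\Pi_q$, let $\Phi u\in\Pi_q$ be the unique solution of \eqref{frozen} with $F_i(x,z)=\hat f_i(x,u(x),z)$. It exists by Proposition \ref{pen}. The solutions of \eqref{PDE} in $\Pi_q$ are exactly the fixed points of $\Phi$.

For the rest of this section suppose that
\begin{equation}\label{setting}
\begin{gathered}
w\in\cC,\qquad N_i(w)\le\mu'w_i\ \text{ for all } i,\qquad r>\mu'+\rho,\\
\psi\in\Pi_q\text{ is a Lyapunov function of rate }\rho .
\end{gathered}
\end{equation}
Let $\Pi_\psi\subset\Pi_q$ be the Banach space of continuous $u$ with $\|u\|_\psi:=\max_i\sup_x|u^i|/(w_i\psi)<\infty$. Since $0\le\hat N_i(w)\le(\lambda-r+\mu')w_i$, we have $\lambda>\rho$ and
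\[
\gamma:=\frac{\lambda-r+\mu'}{\lambda-\rho}\in[0,1).
\]

\begin{corollary}\label{contr}
Under \eqref{setting}, $\|\Phi u-\Phi u'\|_\psi\le\gamma\|u-u'\|_\psi$ for $u,u'\in\Pi_\psi$. In particular, \eqref{PDE} has at most one solution in $\Pi_\psi$.
\end{corollary}

\begin{proof}
Let $\delta:=\|u-u'\|_\psi$. By \eqref{hat},
\[
\hat f_i(x,u(x),z)\le\hat f_i(x,u'(x),z)+\gamma\delta(\lambda-\rho)w_i\psi(x).
\]
By Lemma \ref{sum}, $\Phi u'+\gamma\delta\psi w$ is a supersolution of the system solved by $\Phi u$. Proposition \ref{comp} gives $\Phi u\le\Phi u'+\gamma\delta\psi w$. Now exchange $u$ and $u'$.
\end{proof}

The same estimate applies to solutions of the RBSDEs, Markovian or not.

\begin{proposition}\label{uniqY}
Under \eqref{setting}, system \eqref{RBSDE} has at most one solution for which the process $|Y_t|/\psi(X^x_t)$ is bounded.
\end{proposition}

\begin{proof}
Take two such solutions and put $\Delta:=Y-Y'$. Let $\delta$ be the least constant such that, almost surely, $|\Delta^j_s|\le\delta w_j\psi(X^x_s)$ for all $j,s$.

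Fix $t$ and $i$. Start in mode $i$ at time $t$. Whenever the current component of $Y$ meets its obstacle, switch to the least index attaining the maximum in that obstacle. The switching times do not accumulate. If they had a finite limit $\tau$, every edge $(j,l)$ used infinitely often would satisfy $Y^j_\tau=Y^l_\tau-g_{jl}(X^x_\tau)$. These edges contain a cycle, which would contradict [H3].

Let $(\alpha_s)_{s\ge t}$ be the resulting right-continuous mode process. Put $U_s:=\Delta^{\alpha_s}_s$ and $\zeta_s:=Z^{\alpha_s}_s-Z'^{\alpha_s}_s$. At a switch from $j$ to $l$ we have $Y^j=Y^l-g_{jl}$ and $Y'^j\ge Y'^l-g_{jl}$. Thus $\Delta^i_t\le U_t$, and $U$ jumps only upwards. Between switches the current component of $K$ is constant. Also $w_{\alpha_s}\le w_i$. By \eqref{hat},
\[
dU_s\ge\big(\lambda U_s-\gamma\delta(\lambda-\rho)w_i\psi(X^x_s)-\kappa|\zeta_s|\big)ds+\zeta_s\,dB_s .
\]
Take $\theta_s:=\kappa\zeta_s/|\zeta_s|$, with $\theta_s:=0$ if $s<t$ or $\zeta_s=0$. Localization and dominated convergence give
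\begin{align*}
\Delta^i_t&\le\E^\theta\Big[e^{-\lambda(T-t)}U_T+\gamma\delta(\lambda-\rho)w_i\int_t^Te^{-\lambda(s-t)}\psi(X^x_s)\,ds\ \Big|\ \cF_t\Big]\\
&\le\delta w_i\psi(X^x_t)\big(e^{-(\lambda-\rho)(T-t)}+\gamma\big).
\end{align*}
Let $T\to\infty$ and exchange the two solutions. By continuity of the paths, $\delta\le\gamma\delta$. So $Y=Y'$, and then $Z=Z'$ and $K=K'$.
\end{proof}

\section{Existence of the viscosity solution and the exact threshold}\label{sec:exist}

In both theorems the diffusion, the graph, the costs and the bounds $(N,\kappa)$ are fixed.

\begin{theorem}\label{main1}
Assume \textup{[H1]} and \textup{[H3]}, and let $p\ge0$.
\begin{itemize}
\item[(a)] Let $r>\mu+\Lambda(p)$. For every admissible $f$ with $f^0\in\Pi_p$, system \eqref{PDE} has exactly one solution $v$ in $\Pi_p$. It satisfies $\|v\|_p\le C\|f^0\|_p$, with $C$ independent of $f$ and $g$. For each $x$, system \eqref{RBSDE} has exactly one solution with $|Y_t|/W_p(X^x_t)$ bounded, and $Y_t=v(X^x_t)$.
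\item[(b)] Let $r\le\mu+\Lambda(p)$, and let the costs belong to $\Pi_p$. There is a monotone admissible $f$ with $f^0\in\Pi_p$ for which \eqref{PDE} has no solution in $\Pi_p$.
\end{itemize}
\end{theorem}

\begin{theorem}\label{main2}
Assume \textup{[H1]} and \textup{[H3]}, and let the costs belong to $\Pi^g$. The following are equivalent.
\begin{itemize}
\item[(i)] For every admissible $f$, system \eqref{PDE} has exactly one solution in $\Pi^g$.
\item[(ii)] For every monotone admissible $f$, system \eqref{PDE} has exactly one solution in $\Pi^g$.
\item[(iii)] $r>\mu$ and $X$ is tempered.
\end{itemize}
\end{theorem}

The proofs of necessity use a description of $\mu$ as an eigenvalue. A \emph{routing} consists of a non-empty set $S\subset\I$ and, for each $j\notin S$, a successor $j^+$ with $(j,j^+)\in\Gamma$, such that following successors from any $j$ leads to $S$. Let $\pi(j)\in S$ be the endpoint of this path and $\bar g_j(x)$ its total cost. For $j\in S$ we have $\pi(j)=j$ and $\bar g_j=0$. Given a matrix $A=(a_{ij})$, define
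\[
A^\pi_{il}:=\sum_{j:\,\pi(j)=l}a_{ij},\qquad i,l\in S .
\]
By Lemma \ref{alg}, there are a routing, a matrix $A$ whose $i$-th row lies in $\cA_i$ for each $i$, and non-zero vectors $e,\ell\in[0,\infty)^S$ such that
\begin{equation}\label{eig}
A^\pi e=\mu e,\qquad \ell^\top A^\pi=\mu\ell^\top,\qquad \sum_{i\in S}\ell_i=1 .
\end{equation}
We fix these objects for the rest of the section.

\begin{proof}[Proof of Theorem \ref{main1}]
(a) Choose $\mu'>\mu$ and $\rho>\Lambda(p)$ with $r>\mu'+\rho$. By \eqref{mu} and Lemma \ref{lyap}(ii), \eqref{setting} holds with $q=p$ and $\psi\ge W_p$. So $\Pi_\psi=\Pi_p$, and by Corollary \ref{contr} the map $\Phi$ has a unique fixed point $v$ in this space. Proposition \ref{pen} gives
\[
\|v\|_\psi\le\frac{\|\Phi0\|_\psi}{1-\gamma}\le\frac{\lambda-\rho}{\lambda-c_p}\cdot\frac{\|f^0\|_p}{(r-\mu'-\rho)\min_iw_i}.
\]
The estimate follows as $\lambda\to\infty$. The statement on \eqref{RBSDE} follows from Propositions \ref{FK} and \ref{uniqY}.

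(b) Write $\Lambda:=\Lambda(p)$ and put
\[
f_i(x,y,z):=W_p(x)+\sum_ja_{ij}\big(y^j+\bar g_j(x)\big)-(\mu+\Lambda-r)y^i+\kappa|z| .
\]
This generator is monotone and admissible, and $f^0\in\Pi_p$. Suppose that $v\in\Pi_p$ is a solution. The obstacle inequalities along the routing give $v^j+\bar g_j\ge v^{\pi(j)}$, with equality for $j\in S$. Hence
\[
\sum_ja_{ij}(v^j+\bar g_j)\ge\sum_{l\in S}A^\pi_{il}v^l,\qquad i\in S .
\]
Put $u:=\sum_{i\in S}\ell_iv^i$. By Proposition \ref{FK} and \eqref{eig},
\[
du(X^x_t)\le\Big((\Lambda u-W_p)(X^x_t)-\kappa\sum_{i\in S}\ell_i|Z^i_t|\Big)dt+\sum_{i\in S}\ell_iZ^i_t\,dB_t .
\]
So under every $\PP^\theta$ the drift of $u(X^x)$ is at most $(\Lambda u-W_p)(X^x)$. Choose $\eps>0$ with $\eps|u|\le W_p/2$. For both values $\rho=\Lambda\pm\eps$, localization and dominated convergence give
\begin{equation}\label{datko}
\E^\theta\Big[e^{-\rho t}u(X^x_t)+\frac12\int_0^te^{-\rho s}W_p(X^x_s)\,ds\Big]\le u(x).
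\end{equation}
We conclude as in Datko's stability criterion \cite{D}. First take $\rho=\Lambda+\eps$ and let $t\to\infty$. The first term tends to zero by \eqref{Lambda}, so \eqref{cq} gives $u\ge cW_p$ with $c:=1/(2(\Lambda+\eps+c_p))$. Then \eqref{datko} with $\rho=\Lambda-\eps$ gives
\[
c\,\E^\theta W_p(X^x_t)\le e^{(\Lambda-\eps)t}\|u\|_pW_p(x)\qquad\text{for all }t,x,\theta .
\]
This contradicts \eqref{Lambda}.
\end{proof}

For Theorem \ref{main2} we first show that uniqueness throughout the class forces comparison.

\begin{lemma}\label{force}
Assume statement \textup{(ii)} of Theorem \ref{main2}. Let $f$ be monotone and admissible, with solution $v\in\Pi^g$. Then every subsolution $u\in\Pi^g$ of \eqref{PDE} satisfies $u\le v$.
\end{lemma}

\begin{proof}
Choose $q$ with $u,v,f^0\in\Pi_q$, and define $\lambda$ and $\Phi$ as in Section \ref{sec:uniq}. Each $\hat f_i$ is now non-decreasing in every $y^j$. By Proposition \ref{comp}, $\Phi$ preserves order and $u\le\Phi u$. Since $\Phi v=v$, the function $\bar u:=u\vee v$ satisfies $\Phi\bar u\ge\bar u$. Put
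\[
\tilde f_i(x,y,z):=\hat f_i\big(x,y\wedge\bar u(x),z\big)-(\lambda-r)y^i .
\]
This generator is monotone and satisfies [H2]. It satisfies [H4] by \eqref{hat}, because $\ab(y\wedge\bar u-y'\wedge\bar u)\le\ab(y-y')$. A function $v'\in\Pi_q$ solves the system with generator $\tilde f$ if and only if $v'=\Phi(v'\wedge\bar u)$. Both $v$ and $\Phi\bar u$ do so. Uniqueness gives $v=\Phi\bar u\ge u$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main2}]
Clearly (i) implies (ii).

\emph{Step 1: \textup{(iii)} implies \textup{(i)}.} Choose $\mu'>\mu$ and $\rho>0$ with $r>\mu'+\rho$. Let $p$ be any exponent with $f^0\in\Pi_p$. By Lemma \ref{lyap}(iii), \eqref{setting} holds for some $q\ge p$ and $\psi\ge W_p$. By Proposition \ref{pen}, $\Phi0\in\Pi_p\subset\Pi_\psi$. So $\Phi$ is a contraction of $\Pi_\psi$ into itself, and there is a solution. Any two solutions in $\Pi^g$ lie in $\Pi_p$ for some such $p$, and coincide by Corollary \ref{contr}.

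\emph{Step 2: \textup{(ii)} implies $r>\mu$.} Suppose that $r\le\mu$. Put
\[
f_i(x,y):=\sum_ja_{ij}\big(y^j+\bar g_j(x)\big),\qquad u_n^j:=ne_{\pi(j)}-\bar g_j\quad(n\ge1).
\]
The generator is monotone and admissible. For $j\notin S$ we have $u^j_n=u_n^{j^+}-g_{jj^+}\le M^ju_n$. For $i\in S$ the function $u^i_n$ is constant, and
\[
ru^i_n-f_i(\cdot,u_n)=n(r-\mu)e_i\le0 .
\]
Thus every $u_n$ is a subsolution. As $e\ne0$, these subsolutions have no common upper bound, which contradicts Lemma \ref{force}.

\emph{Step 3: \textup{(ii)} implies that $X$ is tempered.} Let $a:=\min_ia_{ii}$. Given $p$, take the monotone admissible generator $f_i:=W_p+ay^i$, and let $v\in\Pi^g$ be the solution. By \eqref{cq}, $\eps W_p\one$ is a subsolution for small $\eps>0$. Lemma \ref{force} gives $v^1\ge\eps W_p$. By Proposition \ref{FK}, $e^{-(r-a)t}v^1(X^x_t)$ is then a non-negative local supermartingale. Hence
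\[
\eps\,\E W_p(X^x_t)\le e^{(r-a)t}v^1(x).
\]
The rate $r-a$ does not depend on $p$, so Lemma \ref{lyap}(iii) applies.
\end{proof}

\begin{example}\label{ex1}
Suppose that $\sigma(x)=o(|x|)$ and $\limsup x\cdot b(x)/|x|^2\le0$ as $|x|\to\infty$. This covers bounded coefficients and the usual Ornstein--Uhlenbeck process. For every $\eps>0$ there is $K\ge0$ with $\cL W_p+\kappa|\sigma^\top DW_p|\le\eps(W_p+K)$. So $\Lambda\equiv0$ and $X$ is tempered. Suppose that all switches are permitted and that each $f_i$ has Euclidean Lipschitz constant $C$ in $y$. Then \eqref{PDE} is uniquely solvable in $\Pi^g$ as soon as
\[
r>\sqrt m\,C,
\]
whatever the Lipschitz constant in $z$. If $0<r\le\sqrt m\,C$, the generator $f_i=\frac rm\sum_jy^j$ is $C$-Lipschitz and uniqueness fails.
\end{example}

\begin{example}
Let $k=d=1$, $b(x)=b_0x$ and $\sigma(x)=\sigma_0x$, with $\sigma_0>0$. The explicit formula for $X$ shows that $\E^\theta|X^x_t|^p$ is largest for $\theta=\kappa$. Since $W_p$ is comparable to $1+|x|^p$,
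\[
\Lambda(p)=\max\Big\{0,\ p(b_0+\kappa\sigma_0)+\tfrac12p(p-1)\sigma_0^2\Big\}.
\]
Theorem \ref{main1} thus gives the threshold in each $\Pi_p$ in closed form. The process is not tempered, so no discount rate gives well-posedness in $\Pi^g$ for the whole class. This explains \eqref{counter}.
\end{example}

\section{The threshold for signed couplings}\label{sec:signs}

Condition [H4] ignores the signs of the off-diagonal derivatives of $f$. We now take them into account. In this section $f$ does not depend on $z$, and $\kappa=0$. Let $\cJ$ be a non-empty compact convex set of real $m\times m$ matrices.

\medskip\noindent\textbf{[H5]} For all $x,y,y'$ there is $A\in\cJ$ with $f(x,y)-f(x,y')=A(y-y')$.

\medskip
This holds, for instance, if $f$ is $C^1$ in $y$ with Jacobian in $\cJ$. For $(i,j)\in\Gamma$, the \emph{reset} $R_{ij}$ is the linear map of $\R^m$ which replaces $y^i$ by $y^j$ and keeps the other coordinates. Let $\cM_t$ be the set of finite products of resets and of matrices $e^{sA}$, with $s\ge0$ and $A\in\cJ$, in which the durations $s$ add up to $t$. Resets do not increase the maximum norm, so $\bigcup_{t\le1}\cM_t$ is bounded. Moreover $\cM_{t+s}=\cM_t\cM_s$. By subadditivity, the limit
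\[
\nu:=\lim_{t\to\infty}\frac1t\log\sup_{P\in\cM_t}\|P\|
\]
exists. It is finite, since $e^{tA}\in\cM_t$. If all maps $y\mapsto Ay$ with $A\in\cJ$ satisfy [H4], then $\nu\le\mu$, as one sees with the norms $\max_i|y^i|/w_i$, $w\in\cC$.

\begin{theorem}\label{main3}
\begin{itemize}
\item[(a)] Assume \textup{[H1]--[H3]} and \textup{[H5]}. If $r>\nu+\Lambda(p)$ and $f^0\in\Pi_p$, then \eqref{PDE} has exactly one solution in $\Pi_p$. If $r>\nu$ and $X$ is tempered, it has exactly one solution in $\Pi^g$.
\item[(b)] Let $k=1$, $b=-1$ and $\sigma=0$, so that $\Lambda\equiv0$. For every $r_0<\nu$ there are $r>r_0$, bounded costs satisfying \textup{[H3]}, and a generator $f(x,y)=A(x)y+h(x)$ for which \eqref{PDE} has two bounded classical solutions. Here $A:\R\to\cJ$ is continuous, and $h$ is bounded and continuous.
\end{itemize}
\end{theorem}

In particular, $\nu$ cannot be lowered even when $\cJ$ consists of a single matrix.

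\begin{proof}
(a) In both cases Lemma \ref{lyap} gives numbers $\nu<\nu''<\nu'$ and a Lyapunov function $\psi\in\Pi_q$ of rate $\rho$, with $\psi\ge W_p$ and $r>\nu'+\rho$. In the first case $q=p$. In the second, $p$ is any exponent with $f^0\in\Pi_p$. Define a norm on $\R^m$ by
\[
|y|_*:=\sup_{t\ge0}\ \sup_{P\in\cM_t}e^{-\nu''t}|Py| .
\]
Then $|R_{ij}y|_*\le|y|_*$ and $|e^{tA}y|_*\le e^{\nu''t}|y|_*$. Since $e^{tA}=I+tA+O(t^2)$ uniformly on $\cJ$, we have $|y+tAy|_*\le(1+\nu't)|y|_*$ for small $t>0$. Taking $t=1/(\lambda-r)$, with $\lambda>\max(c_{q+1},\rho)$ large, we obtain
\begin{equation}\label{star}
|\hat f(x,y)-\hat f(x,y')|_*\le(\lambda-r+\nu')|y-y'|_* .
\end{equation}

Let $F,F'\in\Pi_q$ be functions of $x$ alone with $|F-F'|_*\le\delta\psi$. We claim that the corresponding solutions of \eqref{frozen} satisfy
\begin{equation}\label{claim}
|v-v'|_*\le\frac{\delta\psi}{\lambda-\rho}.
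\end{equation}
We use the maps $T_{ij}$ and $\Psi_n$ and the number $\beta=\lambda+n|\Gamma|$ from the proof of Proposition \ref{pen}. The $i$-th coordinate of $T_{ij}(x,y)-T_{ij}(x,y')$ lies between $y^i-y'^i$ and $y^j-y'^j$. So this vector is a convex combination of $y-y'$ and $R_{ij}(y-y')$, and $T_{ij}(x,\cdot)$ is non-expansive for $|\cdot|_*$. Proposition \ref{FK}, applied to scalar equations without obstacle, and \eqref{cq} give
\[
\Psi_nu(x)=\E\int_0^\infty e^{-\beta t}\Big(F+n\sum_{(i,j)\in\Gamma}T_{ij}(\cdot,u)\Big)(X^x_t)\,dt .
\]
Let $\Psi'_n$ be the same map for $F'$. If $|u-u'|_*\le\delta\psi/(\lambda-\rho)$, then
\[
|\Psi_nu-\Psi'_nu'|_*\le\Big(\delta+\frac{n|\Gamma|\delta}{\lambda-\rho}\Big)\frac{\psi}{\beta-\rho}=\frac{\delta\psi}{\lambda-\rho}.
\]
Iterating from $u=u'=0$ gives this bound for the fixed points of $\Psi_n$ and $\Psi'_n$. Letting $n\to\infty$ proves \eqref{claim}.

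By \eqref{star} and \eqref{claim}, $\Phi$ contracts the norm $\sup_x|u|_*/\psi$ by the factor $(\lambda-r+\nu')/(\lambda-\rho)<1$. Also $\Phi0\in\Pi_p$. So there is exactly one solution with $|v|/\psi$ bounded. This gives the first assertion, and the second follows because $p$ can be taken arbitrarily large.

(b) \emph{Step 1: a periodic linear equation.} The theorem of Berger and Wang \cite{BW} states that, for a bounded set $\Sigma$ of matrices,
\[
\lim_{n\to\infty}\sup_{P\in\Sigma^n}\|P\|^{1/n}=\limsup_{n\to\infty}\sup_{P\in\Sigma^n}\spr(P)^{1/n}.
\]
With $\Sigma=\cM_1$ it gives $n$ and $P\in\cM_n$ such that $\spr(P)>e^{r_0n}$. We approximate $P$ by the monodromy matrix of a periodic equation
\begin{equation}\label{ode}
y'(x)=H(x)y(x),\qquad H(x):=A(x)+\sum_{(i,j)\in\Gamma}\chi_{ij}(x)(R_{ij}-I),
\end{equation}
where $A:\R\to\cJ$ is continuous and the $\chi_{ij}\ge0$ are continuous with disjoint supports.

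Read the factors of $P$ from right to left. For a factor $e^{sA}$, take an interval of length $s$ on which $H=A$. For a factor $R_{ij}$, take an interval of length $\eps$ on which $A(\cdot)$ is constant, and let $\chi_{ij}$ be a bump of integral $\tau$ supported in its interior. After each interval insert another of length $\eps$, on which $A(\cdot)$ passes linearly to its next value, cyclically. Extend periodically. Since $R_{ij}^2=R_{ij}$, the propagator across a bump tends, as $\eps\to0$, to
\[
e^{\tau(R_{ij}-I)}=R_{ij}+e^{-\tau}(I-R_{ij}).
\]
Take $\tau$ large and then $\eps$ small. The period $T$ is then close to $n$, and the monodromy matrix $\tilde P$ is close to $P$. Hence $r:=T^{-1}\log\spr(\tilde P)>r_0$. The matrix $e^{-rT}\tilde P$ has an eigenvalue of modulus one. So the equation $u'=(H-rI)u$ has a non-zero real solution $u$ which is bounded on $\R$. In coordinates,
\begin{equation}\label{odeu}
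ru^i+(u^i)'-(Au)^i=\sum_j\chi_{ij}(u^j-u^i),
\end{equation}
where sums over $j$ are restricted to $(i,j)\in\Gamma$.

\emph{Step 2: two solutions.} With $\operatorname{dist}(x,\emptyset)=\infty$, put
\[
g_{ij}:=(u^j-u^i)^++\min\{1,\operatorname{dist}(\cdot,\operatorname{supp}\chi_{ij})\},\qquad
h_i:=-\sum_j\chi_{ij}(u^i-u^j)^+ .
\]
At each point at most one cost vanishes, so [H3] holds. Both $v=0$ and $v=u$ satisfy $v^i\ge M^iv$.

For $v=0$, the second entry of the minimum in \eqref{PDE} is $\sum_j\chi_{ij}(u^i-u^j)^+\ge0$. Where it is positive, some $g_{ij}$ vanishes, so $v^i=M^iv$. For $v=u$, the second entry is $\sum_j\chi_{ij}(u^j-u^i)^+\ge0$, by \eqref{odeu}. Where it is positive, $g_{ij}=u^j-u^i$ for some $j$, so again $v^i=M^iv$. Hence both $0$ and $u$ solve \eqref{PDE}.
\end{proof}

\begin{example}
Let $m=2$, $f_1=h_1(x)-y^2$ and $f_2=h_2(x)$, and let $\cJ$ consist of the corresponding nilpotent matrix $A$. Without switching, $\nu=0$. With both switches permitted, the best constant given by [H4] is $\mu=1$. To compute $\nu$ in this case, note that a reset maps $\R^2$ onto the multiples of $\one$, and that $e^{sA}\one=(1-s,1)$. So between two resets at distance $s$ the vector is multiplied by $1-s$ or by $1$. The flow before the first reset and after the last contributes only a polynomial factor. Therefore
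\[
\nu=\max_{s>1}\frac{\log(s-1)}s=0.278\ldots,\qquad\text{the root of }\ \nu e^{1+\nu}=1 .
\]
The obstacles raise the threshold strictly, and the sign of the coupling keeps it strictly below $\mu$.
\end{example}

\section{Conclusion}

Neither monotonicity of the generators nor smoothness of the costs is needed for the well-posedness of \eqref{PDE}. Under the bounds [H4], what decides it is the position of $r$ relative to $\mu+\Lambda(p)$ or, in $\Pi^g$, the inequality $r>\mu$ together with temperedness of the diffusion.

These criteria concern classes of generators, and a particular generator may be well behaved below the threshold of its class. Theorem \ref{main3} quantifies this when there is no dependence on $z$. Its optimality statement is a worst case over diffusions and costs. We do not determine the sign-sensitive threshold for a prescribed non-degenerate diffusion, or for generators that depend on $z$.

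\begin{appendices}

\section{Auxiliary results on viscosity solutions}

\begin{lemma}\label{doubling}
Let $u$ and $v$ be locally bounded scalar functions, $u$ upper and $v$ lower semicontinuous. Let $\varphi\in C^2$, and let $u-v-\varphi$ have a local maximum at $\bar x$. There are $x_n,x'_n\to\bar x$, $(\xi_n,Q_n)\in J^{2,+}u(x_n)$ and $(\xi'_n,Q'_n)\in J^{2,-}v(x'_n)$ such that $u(x_n)\to u(\bar x)$, $v(x'_n)\to v(\bar x)$, and the quantities
\[
z_n:=\sigma^\top(x_n)\xi_n,\quad z'_n:=\sigma^\top(x'_n)\xi'_n,\quad L_n:=L(x_n,\xi_n,Q_n),\quad L'_n:=L(x'_n,\xi'_n,Q'_n)
\]
satisfy
\[
z_n-z'_n\to\sigma^\top D\varphi(\bar x),\qquad|x_n-x'_n|\,|z'_n|\to0,\qquad\limsup_n(L_n-L'_n)\le\cL\varphi(\bar x).
\]
\end{lemma}

\begin{proof}
Adding $|x-\bar x|^4$ to $\varphi$ makes the maximum strict. Let $(x_n,x'_n)$ maximize
\[
u(x)-\varphi(x)-v(x')-\tfrac n2|x-x'|^2
\]
over $x,x'$ in a small closed ball around $\bar x$. By \cite[Lemma 3.1]{CIL}, both points tend to $\bar x$, $n|x_n-x'_n|^2\to0$, and $u(x_n)-v(x'_n)\to u(\bar x)-v(\bar x)$. By semicontinuity the two values converge separately.

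Put $\xi'_n:=n(x_n-x'_n)$ and $\xi_n:=\xi'_n+D\varphi(x_n)$. By \cite[Theorem 3.2]{CIL} there are $Q_n,Q'_n$ such that $(\xi_n,Q_n)$ and $(\xi'_n,Q'_n)$ lie in the closures of the respective semijets, and
\[
\begin{pmatrix}Q_n-D^2\varphi(x_n)&0\\0&-Q'_n\end{pmatrix}\le3n\begin{pmatrix}I&-I\\-I&I\end{pmatrix}.
\]
By [H1], each of $|z_n-z'_n-\sigma^\top D\varphi(x_n)|$, $|x_n-x'_n||z'_n|$ and $L_n-L'_n-\cL\varphi(x_n)$ is at most $Cn|x_n-x'_n|^2$. Finally, for each $n$, replace these elements of the closures by sufficiently close elements of the semijets at nearby points.
\end{proof}

\begin{proposition}\label{pen}
Let $F$ be as in \eqref{frozen}, with $F(\cdot,0)\in\Pi_q$, and let $\lambda>c_{q+1}$. Then \eqref{frozen} has a unique solution $v\in\Pi_q$, and $\|v\|_q\le\|F(\cdot,0)\|_q/(\lambda-c_q)$.
\end{proposition}

\begin{proof}
Uniqueness follows from Proposition \ref{comp}.

\emph{Step 1: scalar equations.} For $\beta\ge\lambda$ and scalar $h\in\Pi_q$, consider
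\begin{equation}\label{scalar}
\beta u-\cL u-F_i(x,\sigma^\top Du)=h .
\end{equation}
Comparison holds by Proposition \ref{comp} with $m=1$. By \eqref{cq}, $KW_q$ is a supersolution and $-KW_q$ a subsolution for $K:=\|F_i(\cdot,0)+h\|_q/(\beta-c_q)$. Perron's method \cite[Section 4]{CIL} gives a unique solution in $\Pi_q$, of norm at most $K$. If $u'$ is the solution for $h'$, then $u'+\|h-h'\|_qW_q/(\beta-c_q)$ is a supersolution for $h$. So $h\mapsto u$ is Lipschitz in $\Pi_q$ with constant $1/(\beta-c_q)$.

\emph{Step 2: penalization.} Let $T_{ij}(x,y)$ be the vector obtained from $y$ by replacing $y^i$ with $y^i\vee(y^j-g_{ij}(x))$. The map $T_{ij}(x,\cdot)$ fixes $0$ and is non-expansive in the maximum norm. Take $\beta:=\lambda+n|\Gamma|$. For $\R^m$-valued $u\in\Pi_q$, let $\Psi_nu$ be the vector of solutions of \eqref{scalar}, the right-hand sides being the components of $n\sum_{(i,j)\in\Gamma}T_{ij}(\cdot,u)$. By Step 1, $\Psi_n$ is a contraction of $\Pi_q$ with factor $n|\Gamma|/(\beta-c_q)$. Its fixed point $v_n$ satisfies $\|v_n\|_q\le\|F(\cdot,0)\|_q/(\lambda-c_q)$ and, in the viscosity sense,
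\begin{equation}\label{penal}
\lambda v^i_n-\cL v^i_n-F_i(x,\sigma^\top Dv^i_n)=n\sum_{j:\,(i,j)\in\Gamma}(v^j_n-g_{ij}-v^i_n)^+ .
\end{equation}

\emph{Step 3: the limit.} Let $\overline v$ and $\underline v$ be the upper and lower relaxed limits of $(v_n)$. Take an element of $J^{2,+}\overline v^i(x)$. Along a subsequence it is the limit of superjets of $v^i_n$ at points $x_n\to x$ with $v^i_n(x_n)\to\overline v^i(x)$; see \cite[Section 6]{CIL}. If $\overline v^i(x)>M^i\overline v(x)$, the right-hand side of \eqref{penal} vanishes at $x_n$ for large $n$. Passing to the limit shows that $\overline v$ is a subsolution.

Approximate an element of $J^{2,-}\underline v^i(x)$ in the same way. The right-hand side of \eqref{penal} is non-negative, which gives the differential inequality in the limit. It is also bounded along the approximating sequence, by the supersolution inequality for $v^i_n$. This gives $\underline v^i(x)\ge M^i\underline v(x)$. So $\underline v$ is a supersolution. By Proposition \ref{comp}, $\overline v\le\underline v$. Hence $v_n$ converges locally uniformly to a solution with the stated bound.
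\end{proof}

\section{The coupling constant as a Perron root}

\begin{lemma}\label{alg}
There are a routing, a matrix $A$ whose $i$-th row lies in $\cA_i$ for each $i$, and non-zero vectors $e,\ell\ge0$ such that \eqref{eig} holds.
\end{lemma}

\begin{proof}
Adding $c$ to the $i$-th coordinate of all elements of $\cA_i$, for every $i$, adds $c$ to $\mu$ and $cI$ to every $A^\pi$. So we may assume that all entries are non-negative. By the Perron--Frobenius theorem it is then enough to find $A$ and a routing with $\spr(A^\pi)=\mu$.

For every routing and every $w\in\cC$ we have $w_{\pi(j)}\le w_j$. Thus $(A^\pi w|_S)_i\le N_i(w)$ for $i\in S$, and $\spr(A^\pi)\le\max_iN_i(w)/w_i$. So $\spr(A^\pi)\le\mu$ in all cases.

For the reverse inequality, suppose first that all entries are positive. Let $\mathcal R(i)$ be the set of modes reachable from $i$ in $\Gamma$, including $i$, and put $G_i(w):=\max_{l\in\mathcal R(i)}N_l(w)$. Brouwer's theorem, applied to $G/\sum_iG_i$ on the simplex, gives $w\in(0,\infty)^m$ and $\eta>0$ with $G(w)=\eta w$. If $(i,j)\in\Gamma$, then $\mathcal R(j)\subset\mathcal R(i)$. Hence $w\in\cC$. Since $N(w)\le\eta w$, we get $\eta\ge\mu$.

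Let $S:=\{i:N_i(w)=\eta w_i\}$. For any $j$, take $l\in\mathcal R(j)$ attaining $G_j(w)$. Then
\[
\eta w_j=N_l(w)\le\eta w_l\le\eta w_j .
\]
So $l\in S$, and $w$ is constant along a path from $j$ to $l$. For $j\notin S$, let $j^+$ be the next vertex on a shortest path among those from $j$ to $S$ along which $w$ is constant. This defines a routing with $w_{\pi(j)}=w_j$. Choose the $i$-th row of $A$ to attain $N_i(w)$. Then $A^\pi w|_S=\eta w|_S$, so $\spr(A^\pi)\ge\mu$.

In general, apply this to the sets $\cA_i+\eps\one$, whose coupling constant is at least $\mu$. Let $\eps\to0$ along a sequence for which the routing is constant and the matrices converge. The spectral radius is continuous, so the limit satisfies $\spr(A^\pi)\ge\mu$.
\end{proof}

\end{appendices}

\begin{thebibliography}{99}

\bibitem{AF} S. Aazizi, I. Fakhouri, Optimal switching problem and system of reflected multi-dimensional FBSDEs with random terminal time, arXiv:1206.3433.

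\bibitem{BNV} H. Berestycki, L. Nirenberg, S. R. S. Varadhan, The principal eigenvalue and maximum principle for second-order elliptic operators in general domains, \emph{Comm. Pure Appl. Math.} 47 (1994), 47--92.

\bibitem{BW} M. A. Berger, Y. Wang, Bounded semigroups of matrices, \emph{Linear Algebra Appl.} 166 (1992), 21--27.

\bibitem{BLL} C. Bertucci, J.-M. Lasry, P.-L. Lions, Infinite horizon stochastic optimal control with sign-changing discount factor, arXiv:2607.13547.

\bibitem{CEK} J.-F. Chassagneux, R. Elie, I. Kharroubi, A note on existence and uniqueness for solutions of multidimensional reflected BSDEs, \emph{Electron. Commun. Probab.} 16 (2011), 120--128.

\bibitem{CDHMS} Y. Chitour, J. Daafouz, I. Haidar, P. Mason, M. Sigalotti, A Berger--Wang formula for impulsive switched systems, arXiv:2507.02434.

\bibitem{CIL} M. G. Crandall, H. Ishii, P.-L. Lions, User's guide to viscosity solutions of second order partial differential equations, \emph{Bull. Amer. Math. Soc.} 27 (1992), 1--67.

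\bibitem{D} R. Datko, Extending a theorem of A. M. Liapunov to Hilbert space, \emph{J. Math. Anal. Appl.} 32 (1970), 610--616.

\bibitem{E} B. El Asri, Optimal multi-modes switching problem in infinite horizon, \emph{Stoch. Dyn.} 10 (2010), 231--261.

\bibitem{EFO} B. El Asri, I. Fakhouri, N. Ourkiya, Stochastic optimal switching and systems of variational inequalities with interconnected obstacles, arXiv:2112.10881.

\bibitem{EKPPQ} N. El Karoui, C. Kapoudjian, E. Pardoux, S. Peng, M. C. Quenez, Reflected solutions of backward SDE's, and related obstacle problems for PDE's, \emph{Ann. Probab.} 25 (1997), 702--737.

\bibitem{EPQ} N. El Karoui, S. Peng, M. C. Quenez, Backward stochastic differential equations in finance, \emph{Math. Finance} 7 (1997), 1--71.

\bibitem{HMN} S. Hamad\`ene, M. Mnif, S. Neffati, Viscosity solutions of systems of PDEs with interconnected obstacles and switching problem without monotonicity condition, arXiv:1802.04747.

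\bibitem{HMN2} S. Hamad\`ene, M. Mnif, S. Neffati, Viscosity solution of systems of integral-partial differential equations with interconnected obstacles without monotonicity conditions and infinite L\'evy measure, arXiv:2609.16812.

\bibitem{HM} S. Hamad\`ene, M.-A. Morlais, Viscosity solutions of systems of PDEs with interconnected obstacles and switching problem, \emph{Appl. Math. Optim.} 67 (2013), 163--196.

\bibitem{HT} Y. Hu, S. Tang, Multi-dimensional BSDE with oblique reflection and optimal switching, \emph{Probab. Theory Related Fields} 147 (2010), 89--121.

\bibitem{I} H. Ishii, Perron's method for monotone systems of second-order elliptic partial differential equations, \emph{Differential Integral Equations} 5 (1992), 1--24.

\bibitem{IK} H. Ishii, S. Koike, Viscosity solutions of a system of nonlinear second-order elliptic PDEs arising in switching games, \emph{Funkcial. Ekvac.} 34 (1991), 143--155.

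\bibitem{QS} A. Quaas, B. Sirakov, Solvability of monotone systems of fully nonlinear elliptic PDE's, \emph{C. R. Math. Acad. Sci. Paris} 346 (2008), 641--644.

\bibitem{RS} G.-C. Rota, G. Strang, A note on the joint spectral radius, \emph{Indag. Math.} 22 (1960), 379--381.

\end{thebibliography}

\end{document}
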